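\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\Y{{\mathcal Y}}
\def\CC{{\mathcal C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\title{Euclidean sections of $\ell_1$ generated by circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study embeddings of complex $\ell_2^d$ into $\ell_1^{md}$ which consist of $m$ circulant
blocks. For every fixed distortion larger than one, the smallest possible $m$ is of order $\log d$.
Gaussian blocks give distortion $1+\varepsilon$ with $m=O(\varepsilon^{-2}\log(d/\varepsilon))$.
For small $\varepsilon\ge d^{-1/4}$, this is optimal among all blocks up to a factor
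$O(\log^{5/2}(1/\varepsilon))$. For every $m\ge2$, suitable blocks give distortion
$O((1+m^{-1}\log d)^{1/2})$. The exponent $1/2$ is optimal in the same problem for dyadic
convolutions; for cyclic ones we prove a lower bound with exponent $1/7$.
As an application, PhaseLift stably recovers all signals from $O(\log d)$ coded diffraction
patterns with Gaussian masks. The upper bounds combine the discrete Fourier transform with
transportation of measure and with a compression argument.
\end{abstract}

{\bf AMS Classification: }{46B07, 46B09, 60B20, 94A12}

{\bf Keywords and phrases: }{Euclidean section, Kashin decomposition, circulant matrix,
discrete Fourier transform, transportation inequality, phase retrieval}

\section{Introduction}

By the theorems of Kashin \cite{K} and of Figiel, Lindenstrauss and Milman \cite{FLM},
the space $\ell_2^d$ embeds into $\ell_1^{2d}$ with bounded distortion, and into $\ell_1^{md}$
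with distortion $1+\varepsilon$, where $m$ depends only on $\varepsilon$.
Here the \emph{distortion} of a matrix $A$ is
$$
\max_{\|x\|_2=1}\|Ax\|_1\Big/\min_{\|x\|_2=1}\|Ax\|_1 .
$$
As in the Johnson-Lindenstrauss lemma, the embeddings are unstructured random matrices,
which are expensive to store and to apply.

For the Johnson-Lindenstrauss lemma, Hinrichs and Vyb\'\i ral \cite{HV} proposed to use
a partial circulant matrix preceded by random signs. Vyb\'\i ral \cite{V} showed by
Fourier diagonalisation that $O(\varepsilon^{-2}\log^2n)$ rows then suffice for $n\ge d$ points;
see \cite{KMR} for later upper bounds and \cite{FL} for a lower bound.
In \cite{V} the signs serve to flatten the Fourier transforms of the given points.
They cannot help if \emph{all} points have to be embedded, as they map the sphere onto itself.

In this paper we ask whether circulant matrices can also produce Euclidean sections
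of $\ell_1$. We consider the maps
$$
A:\C^d\to\C^{md},\qquad Ax=(M_{a^1}x,\dots,M_{a^m}x),
$$
where $M_a$ is the $d\times d$ circulant matrix with first row $a$. These are exactly the linear
maps $\C^d\to(\C^d)^m$ which commute with the cyclic shift, and they can be applied in
$O(md\log d)$ operations. Their counterparts over the field with two elements are quasi-cyclic
codes, among which there are asymptotically good ones already for $m=2$, cf.\ \cite{Ka}.

The closest earlier results concern subspaces spanned by characters. Bourgain and Talagrand
(see \cite{T2}) found a fixed proportion of the characters on whose span the $L_1$- and
$L_2$-norms agree up to a factor $O(\sqrt{\log d\log\log d})$. Gu\'edon, Mendelson, Pajor and
Tomczak-Jaegermann \cite{GMPT} split all characters into two such sets with the factor
$O(\sqrt{\log d}\,(\log\log d)^{5/2})$, which gives this distortion for $m=2$.
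Chaining estimates for random convolutions are proved in \cite{KMR}, and uniform
$\ell_1$-estimates for products of circulant and diagonal matrices in \cite{DMS}. Both lose
several logarithmic factors. We show that exactly one logarithm is the price of the circulant
structure.

Throughout the paper,
\begin{itemize}
\item $d\ge2$ and $m\ge1$ are natural numbers and $\lambda=1+m^{-1}\log d$,
\item $c$ and $C$ are positive absolute constants, which may change from line to line,
\item a complex Gaussian variable has independent standard Gaussian real and imaginary parts,
\item $A$ is called \emph{Gaussian} if the $md$ entries of $a^1,\dots,a^m$ are independent
complex Gaussian variables.
\end{itemize}
The first result says that the coordinates of $Ax$ have an almost Gaussian empirical
distribution for all $x$ at once.

\begin{thm}\label{thm1}
Let $\varepsilon\in(0,\frac12)$, $m\ge C\varepsilon^{-2}\log(d/\varepsilon)$ and let $A$ be Gaussian.
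Let $\alpha$ be a standard real Gaussian variable. With probability at least
$1-e^{-c\varepsilon^2m}$, all $x\in\C^d$ and all $1$-Lipschitz functions $\varphi:\R\to\R$ satisfy
\begin{equation}\label{eq:law}
\Bigl|\frac1{md}\sum_{j=1}^{md}\varphi\bigl(\Re(Ax)_j\bigr)-\E\varphi(\|x\|_2\,\alpha)\Bigr|
\le\frac\varepsilon2\,\|x\|_2
\end{equation}
and
\begin{equation}\label{eq:l1}
(1-\varepsilon)\|x\|_2\le\sqrt{\frac2\pi}\cdot\frac{\|Ax\|_1}{md}\le(1+\varepsilon)\|x\|_2 .
\end{equation}
\end{thm}

With fewer blocks, a different random choice gives the following.

\begin{thm}\label{thm2}
For every $m\ge2$ there are $a^1,\dots,a^m\in\C^d$ such that $A$ has distortion at most
$C\sqrt\lambda$. Moreover, $(\C^d)^2$ is the orthogonal sum of two shift-invariant subspaces of
dimension $d$, on each of which $\|z\|_1\ge c\sqrt{d/\log d}\,\|z\|_2$.
\end{thm}

Both theorems hold, with the same constants, for convolutions on any abelian group of order $d$.
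The next one applies to arbitrary blocks, random or not.

\begin{thm}\label{thm3}
Let $a^1,\dots,a^m\in\C^d$ and let $K$ be the distortion of $A$.

{\rm (i)} We have $K\ge c\lambda^{1/7}$.

{\rm (ii)} If $d=2^n$ and the blocks are convolutions on $\Z_2^n$ instead of $\Z_d$, then
$K\ge c\sqrt{\lambda/\log(2\lambda)}$.

{\rm (iii)} If the blocks are circulant, $d^{-1/4}\le\varepsilon\le c$ and $K\le1+\varepsilon$, then
$$
m\ge\frac{c\log d}{\varepsilon^2\log^{5/2}(1/\varepsilon)} .
$$
\end{thm}

Thus Kashin's theorem fails for any bounded number of circulant blocks. For $m=o(\log d)$ we do
not determine the best power of $\lambda$ in the cyclic case; it lies between $1/7$ and $1/2$.
For fixed distortion the bounds match.

\begin{cor}\label{cor1}
Let $K>1$. The least number of circulant blocks which embed $\ell_2^d$ into $\ell_1^{md}$ with
distortion at most $K$ lies between $c_K\log d$ and $C_K\log d$, where $c_K,C_K>0$ depend only
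on $K$. This holds over $\C$ and over $\R$.
\end{cor}
Over $\C$, this is \eqref{eq:l1} together with Theorem \ref{thm3}(i). Over $\R$, apply
\eqref{eq:law} to real $x$ and $\varphi=|\cdot|$, which gives the embedding $\Re A$, and note that
a real matrix with distortion $K$ on $\R^d$ has distortion at most $2K$ on $\C^d$.

Written in the Fourier basis, the vectors $|M_{a^l}x|^2$ (taken entrywise) are the \emph{coded
diffraction patterns} of a signal, with the Fourier transforms of the $a^l$ as masks.
PhaseLift looks for a positive semidefinite matrix which fits these data.
Theorem \ref{thm1} yields a uniform guarantee for it. We write $\|\cdot\|_{S_1}$ for the nuclear norm.

\begin{cor}\label{cor2}
Let $m\ge C\log d$ and let $A$ be Gaussian. With probability at least $1-2e^{-cm}$,
all $x\in\C^d$ and all positive semidefinite $X\in\C^{d\times d}$ satisfy
$$
\|X-xx^*\|_{S_1}\le\frac{200}{md}\,\bigl\|{\rm diag}(AXA^*)-|Ax|^2\bigr\|_1 .
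$$
\end{cor}
For comparison, \cite{CLS} and \cite{GKK} use $O(\log^4d)$ and $O(\log^2d)$ masks, respectively,
to recover one fixed signal. Their masks are bounded rather than Gaussian.

Let us describe the main idea behind Theorem \ref{thm1}. A union bound handles vectors whose
nonzero Fourier coefficients have comparable sizes, but splitting a general vector into such pieces
costs a further logarithm. Instead, we take the worst vector for $A$, reveal its Fourier
coefficients in decreasing order, and remove the bias of the corresponding Gaussian vectors one at
a time by a transport map. The corrections belong to different frequencies and are therefore
orthogonal. Sequential couplings of this kind go back to Marton \cite{Ma} and Talagrand \cite{T1},
and bounding a selection bias by entropy is in the spirit of \cite{RZ}.

For Theorem \ref{thm2} we show that a vector with small $\ell_1$-norm would give too short a
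description of the random blocks. This is a form of sample compression \cite{LW}. The use of
uniform convexity to sum over scales is borrowed from \cite{GMPT,T2,vH}; see also \cite{BIK} for a
recent descent argument for restricted isometries. Parts (i) and (ii) of Theorem \ref{thm3} extend
to vector-valued multipliers the known obstruction by parallelepipeds in the spectrum,
cf.\ \cite{FP} and Bourgain's example for the Walsh system in \cite{T2}. Part (iii) is reduced
to a theorem of Alon \cite{Al}.

\section{Techniques used}

\subsection{Circulant matrices and the Fourier transform}

Let $G$ be an abelian group of order $d$ with characters $\chi_\xi$, $\xi\in\widehat G$, and put
$(M_ax)(t)=\sum_{u\in G}a(u-t)x(u)$. Circulant matrices correspond to $G=\Z_d$ and
$\chi_\xi(t)=\exp(-2\pi it\xi/d)$. For $f:G\to\C^k$ we write
$$
\|f\|_{L_p}=\Bigl(\frac1d\sum_{t\in G}\|f(t)\|_2^p\Bigr)^{1/p},\qquad
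\hat f(\xi)=\frac1d\sum_{t\in G}f(t)\overline{\chi_\xi(t)}\in\C^k .
$$
Then $\|f\|_{L_2}^2=\sum_\xi\|\hat f(\xi)\|_2^2$ and $\|\hat f(\xi)\|_2\le\|f\|_{L_p}$ for $p\ge1$.

We regard $Ax$ as the function $t\mapsto((M_{a^l}x)(t))_{l=1}^m$ from $G$ to $\C^m$.
If $x=d^{-1/2}\sum_\xi y_\xi\chi_\xi$, then $\|y\|_2=\|x\|_2$ and
\begin{equation}\label{eq:diag}
(Ax)(t)=\sum_{\xi\in\widehat G}y_\xi\chi_\xi(t)v_\xi,\qquad
v_\xi=\Bigl(\frac1{\sqrt d}\sum_{u\in G}a^l(u)\chi_\xi(u)\Bigr)_{l=1}^m\in\C^m .
\end{equation}
The map $(a^l)_l\mapsto(v_\xi)_\xi$ is unitary. Hence the $v_\xi$ may be prescribed freely. If $A$
is Gaussian, they are independent and their common law $\gamma$ is the standard Gaussian measure on
$\C^m=\R^{2m}$.

\subsection{Gaussian measure and transportation}

If $g$ is a standard Gaussian vector and $F$ is $1$-Lipschitz, then ${\rm Var}\,F(g)\le1$ and
$\E\exp(s(F(g)-\E F(g)))\le e^{s^2/2}$ for all real $s$, see \cite{L}. In particular
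$\P(F(g)>\E F(g)+u)\le e^{-u^2/2}$ for $u>0$, and for Gaussian $A$
\begin{equation}\label{eq:max}
\E\max_\xi\|v_\xi\|_2\le\sqrt{2m}+\sqrt{2\log d}.
\end{equation}

Let $\Phi$ be the standard normal distribution function and let $\mu$ be a probability measure on
$\R^{2m}$ with density $\varrho$ with respect to $\gamma$. Denote by $F_j(\cdot\,|z_1,\dots,z_{j-1})$
the conditional distribution function of the $j$-th coordinate under $\mu$. The
\emph{triangular map} $T_\mu$ is given by $T_\mu(z)_j=\Phi^{-1}(F_j(z_j|z_1,\dots,z_{j-1}))$.

\begin{lem}[Talagrand \cite{T1}]\label{lem:T}
The map $T_\mu$ sends $\mu$ to $\gamma$ and
$$
\int\|z-T_\mu(z)\|_2^2\,d\mu(z)\le2\int\log\varrho\,d\mu .
$$
\end{lem}
This is the one-dimensional inequality of \cite{T1} for the monotone map, applied to each
conditional distribution and summed. Since $T_\mu$ is given by a formula, it depends measurably on
any parameters of $\varrho$.

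\subsection{Uniform convexity, nets and caps}

For $1<p\le2$ and $z,z':G\to\C^k$ we have
\begin{equation}\label{eq:BCL}
\Bigl\|\frac{z+z'}2\Bigr\|_{L_p}^2+(p-1)\Bigl\|\frac{z-z'}2\Bigr\|_{L_p}^2
\le\frac{\|z\|_{L_p}^2+\|z'\|_{L_p}^2}2 .
\end{equation}
The scalar case may be found in \cite{BCL}. The vector case follows from it, because $\ell_2^{2k}$
embeds isometrically into $L_p$ by means of Gaussian variables.

The unit ball of any norm on $\C^k$ contains a $\delta$-net with at most $(1+2/\delta)^{2k}$ points.
If $k\ge2$ and $v$ is uniformly distributed on the unit sphere of $\C^k$, then $|v_1|^2$ has the beta
distribution with parameters $1$ and $k-1$. Therefore
\begin{equation}\label{eq:cap}
\P\bigl({\rm dist}(v,\C b)\le s\bigr)\le s^{2(k-1)}\le s^k,\qquad b\in\C^k,\quad 0<s<1 .
\end{equation}

\subsection{Perturbed identity matrices}

\begin{lem}[Alon \cite{Al}]\label{lem:A}
Let $B$ be a real $n\times n$ matrix with $|B_{jj}|\ge\frac12$ and $|B_{jl}|\le\delta$ for $j\ne l$,
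where $\frac1{2\sqrt n}\le\delta<\frac14$. Then ${\rm rank}\,B\ge c\,\delta^{-2}\log n/\log(1/\delta)$.
\end{lem}

\section{Proof of Theorem \ref{thm1}}

In this section the $v_\xi$ are independent with law $\gamma$. For a fixed unit vector $y$, every
value of the function \eqref{eq:diag} has law $\gamma$. The following lemma shows that this can be
restored by a small correction even if $y$ depends on the $v_\xi$.

\begin{lem}\label{lem1}
Let $\Y\subset\C$ be finite and let $y\in\Y^{\widehat G}$ be a measurable function of $(v_\xi)_\xi$
with $1-\frac1{2m}\le\|y\|_2^2\le1$. Put $f=\sum_\xi y_\xi\chi_\xi v_\xi$. Then, on an extension of
the probability space, there is a random function $\tilde f:G\to\C^m$ such that $\tilde f(t)$ has law
$\gamma$ for every $t\in G$ and
$$
\E\|f-\tilde f\|_{L_2}\le\sqrt{2\log(ed|\Y|)}+1 .
$$
\end{lem}
\begin{proof}
Enumerate the frequencies as $\xi_1,\dots,\xi_d$ so that the weights $w_j=|y_{\xi_j}|^2$ do not
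increase, breaking ties by a fixed rule. Put $\Sigma=\widehat G\times\Y$ and
$$
s_j=(\xi_j,y_{\xi_j})\in\Sigma,\qquad Z_j=v_{\xi_j},\qquad
\F_j=\sigma(s_1,Z_1,\dots,s_{j-1},Z_{j-1},s_j).
$$

\emph{Step 1: the entropy estimate.} Fix $\sigma_1,\dots,\sigma_n\in\Sigma$ and a Borel set
$B\subset(\C^m)^n$. Then
$$
\P\bigl(s_1=\sigma_1,\dots,s_n=\sigma_n,\ (Z_1,\dots,Z_n)\in B\bigr)\le\gamma^{\otimes n}(B).
$$
Indeed, the event is empty unless the frequencies in $\sigma_1,\dots,\sigma_n$ are distinct, and
in that case it implies that $n$ specified independent vectors $v_\xi$ lie in $B$. Hence
$(s_1,Z_1,\dots,s_n,Z_n)$ has a density bounded by one with respect to the product of $n$ counting
measures and $n$ copies of $\gamma$.

Let $\pi_j$ be the conditional probability of the observed value of $s_j$ given
$(s_1,Z_1,\dots,s_{j-1},Z_{j-1})$. Let $\mu_j$ be the conditional law of $Z_j$ given $\F_j$ and
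$\varrho_j=\frac{d\mu_j}{d\gamma}(Z_j)$. These numbers are almost surely positive, and
factorising the density gives
\begin{equation}\label{eq:dens}
\prod_{j=1}^n\pi_j\varrho_j\le1,\qquad n=1,\dots,d.
\end{equation}
The conditional expectation of $1/\pi_j$ given $(s_1,Z_1,\dots,s_{j-1},Z_{j-1})$ is at most
$|\Sigma|$. So $W_n=\prod_{j\le n}(|\Sigma|\pi_j)^{-1}$ is a nonnegative supermartingale with $W_0=1$.
By the maximal inequality, $U=\max_{0\le n\le d}\log W_n\ge0$ satisfies $\P(U>u)\le e^{-u}$, so that
$\E U\le1$. Now \eqref{eq:dens} yields
$$
\sum_{j\le n}\log\varrho_j\le n\log|\Sigma|+U\le n(\log|\Sigma|+U).
$$
We put $w_{d+1}=0$ and sum by parts. As $w_n\ge w_{n+1}$ and $\sum_jw_j\le1$, we get
$$
\sum_{j=1}^dw_j\log\varrho_j=\sum_{n=1}^d(w_n-w_{n+1})\sum_{j\le n}\log\varrho_j\le\log|\Sigma|+U .
$$
The negative part of each $\log\varrho_j$ has expectation at most $1/e$, so we may integrate term by term:
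\begin{equation}\label{eq:ent}
\sum_{j=1}^d\E\,w_j\log\varrho_j\le\log(e|\Sigma|).
\end{equation}

\emph{Step 2: the coupling.} Put $\tilde Z_j=T_{\mu_j}(Z_j)$. This vector is a function of
$(s_1,Z_1,\dots,s_j,Z_j)$ and its conditional law given $\F_j$ is $\gamma$. Since $w_j$ is
$\F_j$-measurable, Lemma \ref{lem:T} and \eqref{eq:ent} give
\begin{equation}\label{eq:cost}
\E\sum_{j=1}^dw_j\|Z_j-\tilde Z_j\|_2^2\le2\log(e|\Sigma|).
\end{equation}
Let $Z$ have law $\gamma$ and be independent of everything else. We define
$$
\tilde f(t)=\sum_{j=1}^dy_{\xi_j}\chi_{\xi_j}(t)\tilde Z_j+(1-\|y\|_2^2)^{1/2}Z .
$$
The squared norm of the last term has expectation at most one. The estimate of
$\E\|f-\tilde f\|_{L_2}$ thus follows from \eqref{eq:cost} and the orthonormality of the characters.

Finally, fix $t\in G$ and $\theta\in\C^m$. The number $\beta_j=y_{\xi_j}\chi_{\xi_j}(t)$ is
$\F_j$-measurable and $|\beta_j|^2=w_j$. Therefore
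$$
\E\Bigl[\exp\Bigl(i\Re\langle\beta_j\tilde Z_j,\theta\rangle+\frac{w_j\|\theta\|_2^2}2\Bigr)\Big|\F_j\Bigr]=1 .
$$
The same identity holds for the last term of $\tilde f(t)$, with weight $1-\|y\|_2^2$ and conditioned
on all $v_\xi$. We multiply these bounded factors and integrate them out from the last to the first.
The weights add up to exactly one, so
$\E\exp(i\Re\langle\tilde f(t),\theta\rangle)=\exp(-\|\theta\|_2^2/2)$. Hence $\tilde f(t)$ has law $\gamma$.
\end{proof}

From the lemma we derive a statement more general than Theorem \ref{thm1}.

\begin{thm}\label{thm4}
Let $A$ be Gaussian, let $F:\C^m\to\R$ be $1$-Lipschitz, $\bar F=\int F\,d\gamma$, and
$$
\Delta=\sup_{\|x\|_2=1}\Bigl(\frac1d\sum_{t\in G}\bigl|F((Ax)(t))-\bar F\bigr|^2\Bigr)^{1/2}.
$$
Then $\E\Delta\le\sqrt{2\log d}+C\sqrt{\log(m+\log d)}$ and $\P(\Delta>\E\Delta+u)\le e^{-u^2/2}$ for $u>0$.
\end{thm}
\begin{proof}
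Put $\Psi(f)=\|F\circ f-\bar F\|_{L_2}$ and $f_y=\sum_\xi y_\xi\chi_\xi v_\xi$. Then $\Psi$ is
$1$-Lipschitz on $L_2$ and $\Delta=\sup_{\|y\|_2=1}\Psi(f_y)$. By Parseval's identity, $\Delta$ is a
$1$-Lipschitz function of $(v_\xi)_\xi$, which proves the second claim.

Let $N=24\lceil m+\log d\rceil$ and
$$
\Y=\{0\}\cup\bigl\{e^{(-j+2\pi il)/N}:\ j=0,\dots,N^2-1,\ l=0,\dots,N-1\bigr\}.
$$
We round a unit vector $y$ to $y'\in\Y^{\widehat G}$ as follows. Coordinates of modulus less than
$e^{1-N}$ become zero; together they have norm at most $\sqrt d\,e^{1-N}\le1/N$. In the other
coordinates we round the modulus down and the argument to the nearest admissible value, with a
relative error at most $(1+\pi)/N$. Hence
$$
\|y-y'\|_2\le\frac6N,\qquad 1-\frac1{2m}\le1-\frac{12}N\le\|y'\|_2^2\le1 .
$$
Let $y^*$ maximise $\Psi(f_{y'})$ over the finite set of all rounded vectors. As
$\|f_y-f_{y'}\|_{L_2}\le\|y-y'\|_2\max_\xi\|v_\xi\|_2$, estimate \eqref{eq:max} gives
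$\E\Delta\le\E\Psi(f_{y^*})+1$.

We apply Lemma \ref{lem1} to $y^*$. Each $\tilde f(t)$ has law $\gamma$, so $\E\Psi(\tilde f)^2$ equals
the variance of $F$ and is at most one. Altogether
$$
\E\Delta\le\E\Psi(\tilde f)+\E\|f_{y^*}-\tilde f\|_{L_2}+1\le\sqrt{2\log\bigl(ed(N^3+1)\bigr)}+3 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We use Theorem \ref{thm4} with
$$
F(z)=\sqrt m\,\sup_\varphi\Bigl|\frac1m\sum_{l=1}^m\varphi(\Re z_l)-\E\varphi(\alpha)\Bigr|,
$$
where $\varphi$ runs over all $1$-Lipschitz functions on $\R$. By the Cauchy-Schwarz inequality, $F$ is
$1$-Lipschitz. If $\Phi_z$ is the empirical distribution function of $\Re z_1,\dots,\Re z_m$, then
integration by parts gives $F(z)\le\sqrt m\int_\R|\Phi_z-\Phi|$. Hence
$\bar F\le\int_\R\sqrt{\Phi(1-\Phi)}\le C$.

For a unit vector $x$, the left-hand side of \eqref{eq:law} is at most
$$
\frac1{d\sqrt m}\sum_{t\in G}F((Ax)(t))\le\frac{\bar F+\Delta}{\sqrt m}.
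$$
The assumption on $m$ gives $\bar F+\E\Delta\le C\sqrt{\log(dm)}\le\varepsilon\sqrt m/4$. Choosing
$u=\varepsilon\sqrt m/4$, we obtain \eqref{eq:law} for all unit vectors with probability at least
$1-e^{-\varepsilon^2m/32}$. For general $x\ne0$, replace $\varphi$ by $\varphi(\|x\|_2\,\cdot)/\|x\|_2$.

To get \eqref{eq:l1}, apply \eqref{eq:law} to $e^{i\theta}x$ and $\varphi=|\cdot|$ and average over
$\theta\in[0,2\pi]$. The mean of $|\Re(e^{i\theta}z)|$ is $\frac2\pi|z|$ and $\E|\alpha|=\sqrt{2/\pi}$.
\end{proof}

\begin{rem}
The leading term $\sqrt{2\log d}$ in Theorem \ref{thm4} cannot be improved, as one sees by taking
$F(z)=|z_1|$ and letting $x$ run over the normalised characters.
The choice $F=\|\cdot\|_2$ gives a statement of Johnson-Lindenstrauss type. With high probability, a
normalised Gaussian matrix with $C\varepsilon^{-2}\log(d/\varepsilon)$ rows preserves the norms of the
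cyclic shifts of \emph{every} unit vector, up to an error $\varepsilon$ in quadratic mean over the shifts.
\end{rem}

\section{Proof of Theorem \ref{thm2}}

We first treat the Euclidean norm in the block index.

\begin{lem}\label{lem2}
Let $k\ge2$, $\kappa=1+k^{-1}\log d$, and let $v_\xi$, $\xi\in\widehat G$, be independent and uniformly
distributed on the unit sphere of $\C^k$. With probability at least $2/3$,
$$
\Bigl\|\sum_\xi y_\xi\chi_\xi v_\xi\Bigr\|_{L_1}\ge\frac c{\sqrt\kappa}\,\|y\|_2
\qquad\text{for all }y\in\C^{\widehat G}.
$$
\end{lem}
\begin{proof}
Choose $R=2^r$ with an integer $r$ so that $64\kappa^{1/4}\le R<128\kappa^{1/4}$, and put
$$
p=1+\frac1{\log R}\le\frac54,\qquad\rho=\frac{c_0}{\sqrt\kappa},\qquad\delta_n=2^{-n}\rho\quad(n\in\Z).
$$
The absolute constant $c_0\in(0,1)$ is chosen in Step 4, and the constants before that do not depend
on it. In the Euclidean unit ball of $\C^k$ we fix a $\frac1{12}$-net $W$ and a $\frac1{6R}$-net $W'$ with
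$|W|\le625^k$ and $|W'|\le R^{4k}$.

Our aim is to show that, with probability at least $2/3$, there is no function
\begin{equation}\label{eq:bad}
f=\sum_\xi y_\xi\chi_\xi v_\xi\qquad\text{with}\qquad\|y\|_2=1,\quad\|f\|_{L_p}\le\rho .
\end{equation}
In the first two steps we fix such an $f$. Note that $|y_\xi|=\|\hat f(\xi)\|_2\le\rho$.

\emph{Step 1: refinements.} A \emph{constraint} $(\xi,b,\delta)$ on a function $z:G\to\C^k$ is the
condition $\|\hat z(\xi)-b\|_2\le\delta$. If a finite system $\CC$ of constraints is solvable, let $z(\CC)$
be its unique solution of least $L_p$-norm. We shall only use constraints with
\begin{equation}\label{eq:centre}
\|b-\hat f(\xi)\|_2\le\delta/2 .
\end{equation}
Then $f$ is a solution, and so $\|z(\CC)\|_{L_p}\le\rho$.

To \emph{refine $\CC$ on $\Lambda\subset\widehat G$ at scale $\delta$} means the following. As long as
the current solution $z$ has a frequency $\xi\in\Lambda$ with $\|\hat z(\xi)-\hat f(\xi)\|_2>3\delta$, add a
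constraint $(\xi,b,\delta)$ satisfying \eqref{eq:centre}. From then on the error at $\xi$ is at most
$3\delta/2$. So each frequency is used at most once, and the new solution $z'$ satisfies
$\|z'-z\|_{L_p}\ge3\delta/2$. As $(z+z')/2$ solves the old system, its norm is at least $\|z\|_{L_p}$, and
\eqref{eq:BCL} gives
\begin{equation}\label{eq:gain}
\|z'\|_{L_p}^2-\|z\|_{L_p}^2\ge\frac{p-1}2\,\|z'-z\|_{L_p}^2\ge\frac{\delta^2}{\log R}.
\end{equation}

\emph{Step 2: coarse and fine approximations.} Let $\CC_0$ be empty. For $n\ge1$ we obtain $\CC_n$ by
refining $\CC_{n-1}$ on $\widehat G$ at scale $\delta_n$, which adds $M_n$ constraints, say.
The functions $z_n=z(\CC_n)$ satisfy $z_0=0$ and
\begin{equation}\label{eq:coarse}
\|\hat z_n(\xi)-\hat f(\xi)\|_2\le3\delta_n,\qquad\xi\in\widehat G,\quad n\ge0 .
\end{equation}
By \eqref{eq:coarse} for $n-1$, we can and do take the centres $b$ used at stage $n$ from
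$\hat z_{n-1}(\xi)+6\delta_nW$. Summing \eqref{eq:gain}, we get
\begin{equation}\label{eq:M}
\sum_{n\ge1}\delta_n^2M_n\le\rho^2\log R .
\end{equation}
Put $\Lambda_n=\{\xi:\|\hat z_n(\xi)\|_2\ge4\delta_n\}$. By \eqref{eq:coarse},
\begin{equation}\label{eq:Lambda}
\{\xi:|y_\xi|\ge7\delta_n\}\subset\Lambda_n\subset\{\xi:|y_\xi|\ge\delta_n\}.
\end{equation}

Separately for each $n\ge1$, we refine $\CC_n$ on $\Lambda_n$ at scale $\delta_n/R$, with centres from
$\hat z_n(\xi)+3\delta_nW'$. Let this add $M_n'$ constraints and lead to the solution $z_n'$.
These constraints are not passed on to $\CC_{n+1}$. For $\xi\in\Lambda_n$ we have
$\|\widehat{z_n'}(\xi)-y_\xi v_\xi\|_2\le3\delta_n/R$ and $|y_\xi|\ge\delta_n$, hence
\begin{equation}\label{eq:match}
{\rm dist}\bigl(v_\xi,\C\,\widehat{z_n'}(\xi)\bigr)\le3/R,\qquad\xi\in\Lambda_n .
\end{equation}
To estimate $M_n'$, let $E_n$ be the least value of $\|z\|_{L_p}^2$ over all $z$ with
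$\max_\xi\|\hat z(\xi)-\hat f(\xi)\|_2\le\delta_n$. The sequence $(E_n)_{n\in\Z}$ is nondecreasing with
values in $[0,\rho^2]$. We have $\|z_n\|_{L_p}^2\ge E_{n-2}$ by \eqref{eq:coarse}.
By \eqref{eq:centre}, every function whose Fourier coefficients are within $\delta_n/(2R)$ of those of $f$
satisfies all the constraints defining $z_n'$. So $\|z_n'\|_{L_p}^2\le E_{n+r+1}$, and
\eqref{eq:gain} yields
\begin{equation}\label{eq:Mprime}
\sum_{n\ge1}\delta_n^2M_n'\le R^2\log R\sum_{n\ge1}(E_{n+r+1}-E_{n-2})
\le(r+3)\rho^2R^2\log R\le C\kappa\rho^2 .
\end{equation}

\emph{Step 3: counting.} The systems $\CC_1,\dots,\CC_n$ are described by a word of length
$L_n=n+M_1+\dots+M_n$. Each constraint contributes a letter from $\widehat G\times W$, and a stop sign
closes each stage. The alphabet has at most $B=625^kd+1$ letters. From this word alone we can compute
$z_1,\dots,z_n$ and $\Lambda_n$. The function $z_n'$ is then determined by a set $S\subset\Lambda_n$ of
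size $M_n'$ and a map $S\to W'$.

We now forget $f$. A \emph{record} consists of a word of some length $L\ge1$ ending with the stop sign,
a subset $S$ of the set $\Lambda$ computed from it, and a map $S\to W'$, such that all the systems met
in the computation are solvable. A record produces $\Lambda$ and a function $z'$, neither of which depends
on the $v_\xi$. We say that it \emph{matches} if ${\rm dist}(v_\xi,\C\,\widehat{z'}(\xi))\le3/R$ for all
$\xi\in\Lambda$. By \eqref{eq:cap} and independence, this has probability at most $(3/R)^{k|\Lambda|}$.

Give a record the weight $(4B)^{-L}2^{-|\Lambda|}R^{-4k|S|}$. The weights of all records add up to at most
$\sum_{L\ge1}4^{-L}=1/3$. By the union bound, with probability at least $2/3$ every matching record satisfies
$$
(3/R)^{k|\Lambda|}>(4B)^{-L}2^{-|\Lambda|}R^{-4k|S|}.
$$
Since $\frac12(R/3)^k\ge R^{k/2}$ and $\log(4B)\le Ck\kappa$, this implies
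\begin{equation}\label{eq:count}
|\Lambda|\le\frac{C\kappa}{\log R}\,L+8|S| .
\end{equation}

\emph{Step 4: conclusion.} Assume that this event occurs and that $f$ satisfies \eqref{eq:bad}.
All its records match by \eqref{eq:match}. Every nonzero $|y_\xi|$ lies in $[7\delta_n,14\delta_n)$ for some
$n\ge1$. Moreover, \eqref{eq:M} gives
$$
\sum_{n\ge1}\delta_n^2L_n=\sum_{n\ge1}n\delta_n^2+\frac43\sum_{n\ge1}\delta_n^2M_n\le2\rho^2\log R .
$$
Using \eqref{eq:Lambda}, \eqref{eq:count} and \eqref{eq:Mprime}, we arrive at
$$
1=\sum_\xi|y_\xi|^2\le196\sum_{n\ge1}\delta_n^2|\Lambda_n|
\le\frac{C\kappa}{\log R}\sum_{n\ge1}\delta_n^2L_n+C\sum_{n\ge1}\delta_n^2M_n'\le C\kappa\rho^2=Cc_0^2 .
$$
We fix $c_0$ so small that this is impossible. Then $\|f\|_{L_p}>\rho$ whenever
$\|f\|_{L_2}=\|y\|_2=1$. H\"older's inequality gives $\|f\|_{L_p}\le\|f\|_{L_1}^{(2-p)/p}$ for such $f$, so that
$$
\|f\|_{L_1}\ge\rho^{p/(2-p)}\ge\rho^{1+3/\log R}\ge c\rho .
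$$
In the last step we used $\log(1/\rho)\le C\log R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $k=\max\{2,\lfloor m/2\rfloor\}$, so that $\kappa\le3\lambda$. There is a linear map $V:\C^k\to\C^m$ with
$\|z\|_2\le\|Vz\|_1\le C\|z\|_2$. This is obvious for $m\le3$, and otherwise it is the complexification of
Kashin's embedding. Take vectors $v_\xi$ satisfying the conclusion of Lemma \ref{lem2}, and define $A$ by
\eqref{eq:diag} with $Vv_\xi$ in place of $v_\xi$. With $f=\sum_\xi y_\xi\chi_\xi v_\xi$ we obtain
$$
\frac c{\sqrt\lambda}\,\|x\|_2\le\|f\|_{L_1}\le\frac1d\|Ax\|_1\le C\|f\|_{L_2}=C\|x\|_2 .
$$
For the second claim let $k=2$. If $v=(v_1,v_2)$ is uniformly distributed on the sphere, then so is the
orthogonal vector $v^\perp=(-\bar v_2,\bar v_1)$. With probability at least $1/3$ the conclusion of
Lemma \ref{lem2} holds both for $(v_\xi)$ and for $(v_\xi^\perp)$. The spans of the functions
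$\chi_\xi v_\xi$ and of the functions $\chi_\xi v_\xi^\perp$ are the required subspaces.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

We need a form of Szemer\'edi's cube lemma \cite{Sz} and include its short proof.

\begin{lem}\label{lem3}
Let $\Lambda\subset\widehat G$ have at least $\beta d$ elements, where $0<\beta\le1$ and $(\beta/6)^{2^r}d\ge1$.
Then there are $\xi_0,\eta_1,\dots,\eta_r\in\widehat G$ such that the $2^r$ sums
$\xi_0+\sum_{j\in J}\eta_j$, $J\subset\{1,\dots,r\}$, are distinct and belong to $\Lambda$.
\end{lem}
\begin{proof}
We construct sets $\Lambda_0=\Lambda$ and $\Lambda_{j+1}=\Lambda_j\cap(\Lambda_j-\eta_{j+1})$ with
$|\Lambda_j|\ge2d(\beta/2)^{2^j}$. For $j<r$ this bound implies $|\Lambda_j|\ge2\cdot3^j$. We have
$\sum_\eta|\Lambda_j\cap(\Lambda_j-\eta)|=|\Lambda_j|^2$. The at most $3^j$ combinations $\eta$ of
$\eta_1,\dots,\eta_j$ with coefficients in $\{0,\pm1\}$ contribute at most half of this sum. So some other
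element $\eta_{j+1}$ gives $|\Lambda_{j+1}|\ge|\Lambda_j|^2/(2d)$, as required, and its choice keeps the
sums distinct. Finally, take any $\xi_0\in\Lambda_r$.
\end{proof}

We may assume that $K$ is finite. After rescaling $A$, formula \eqref{eq:diag} gives
\begin{equation}\label{eq:emb}
\|y\|_2\le\frac1d\sum_{t\in G}\Bigl\|\sum_\xi y_\xi\chi_\xi(t)v_\xi\Bigr\|_1\le K\|y\|_2,\qquad y\in\C^{\widehat G}.
\end{equation}
In particular, $1\le\|v_\xi\|_1\le K$ for all $\xi$.

\begin{proof}[Proof of {\rm (i)} and {\rm (ii)}]
Let $r\ge1$ be the largest integer with $13mr2^r\le\log d$. If there is none, then $\lambda\le27$ and both
claims are trivial. Otherwise $2^r\ge c\lambda/\log(2\lambda)$, and so we may assume that $K\le2^r$.

The $\ell_1$-ball of radius $K$ in $\C^m$ contains a $2^{-r-1}$-net with at most
$(1+2^{2r+2})^{2m}\le2^{10mr}$ points. Hence there is $v$ with $\|v\|_1\le K$ such that
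$\Lambda=\{\xi:\|v_\xi-v\|_1\le2^{-r-1}\}$ has at least $2^{-10mr}d$ elements. By the choice of $r$,
Lemma \ref{lem3} applies to $\Lambda$. For unimodular numbers $\zeta_1,\dots,\zeta_r$ consider
$$
P=\chi_{\xi_0}\prod_{j=1}^r(1+\zeta_j\chi_{\eta_j}).
$$
This function has exactly $2^r$ nonzero Fourier coefficients. They are unimodular and their frequencies
lie in $\Lambda$. We insert them into \eqref{eq:emb} and replace each $v_\xi$ by $v$. This gives
$2^{r/2}\le K\|P\|_{L_1}+\frac12$, and so
$$
K\ge2^{r/2-1}/\|P\|_{L_1}.
$$
If the $\zeta_j$ are independent and uniformly distributed on the circle, then
$\E\|P\|_{L_1}=(4/\pi)^r$. Therefore $K\ge\frac12(\pi/\sqrt8)^r$, and (i) follows from
$\log_2(\pi/\sqrt8)>0.15>1/7$. If $G=\Z_2^n$, we take all $\zeta_j=1$. The product is then nonnegative
with mean one, so $\|P\|_{L_1}=1$ and (ii) follows.
\end{proof}

\begin{proof}[Proof of {\rm (iii)}]
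We test \eqref{eq:emb} on pairs of frequencies and extract a matrix of small rank which is close to the identity.
All implied constants are absolute. For $s,s'\ge0$ put
$$
\phi(s,s')=\frac1{2\pi}\int_0^{2\pi}|s+e^{i\theta}s'|\,d\theta,\qquad\text{so that}\quad
\max\{s,s'\}\le\phi(s,s')\le s+s'.
$$
Let $n=\lceil\sqrt d\,\rceil$ and let $\xi\ne\eta$ belong to $\{0,\dots,n-1\}$. Then $\chi_\xi\overline{\chi_\eta}$
is equidistributed on the roots of unity of some order at least $\sqrt d\ge1/\varepsilon$.
Let $r_{l\xi}$ be the modulus of the $l$-th coordinate of $v_\xi$, so that $\sum_lr_{l\xi}=1+O(\varepsilon)$.
We take $y$ supported on $\{\xi,\eta\}$ in \eqref{eq:emb} and replace the average over the roots of unity
by the integral. This gives
\begin{equation}\label{eq:pair}
\sum_{l=1}^m\phi(sr_{l\xi},s'r_{l\eta})=\sqrt{s^2+s'^2}+O\bigl(\varepsilon(s+s')\bigr),\qquad s,s'\ge0 .
\end{equation}
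Define the bounded continuous functions
$$
h(u)=e^{u/2}+e^{-u/2}-\phi(e^{u/2},e^{-u/2}),\qquad h_0(u)=e^{u/2}+e^{-u/2}-\sqrt{e^u+e^{-u}}.
$$
Then $0\le h(u)\le e^{-|u|/2}$ and $h(0)-h_0(0)=\sqrt2-4/\pi>0$. Write $u_{l\xi}=\log r_{l\xi}$; below, terms
with $r_{l\xi}r_{l\eta}=0$ are understood to be zero. As $\phi$ is homogeneous, \eqref{eq:pair} with
$s=e^{\tau/2}$ and $s'=e^{-\tau/2}$ becomes
\begin{equation}\label{eq:h}
\sum_{l=1}^m\sqrt{r_{l\xi}r_{l\eta}}\;h(\tau+u_{l\xi}-u_{l\eta})=h_0(\tau)+O(\varepsilon e^{|\tau|/2}),\qquad\tau\in\R .
\end{equation}
Fix a centred Gaussian density $w$ whose variance $\sigma^2$ is a small absolute constant, so that
$c_1=\int hw$ exceeds $c_2=\int h_0w$. The function $H=h*w$ satisfies $H(0)=c_1$ and
$0\le H(u)\le Ce^{-|u|/2}$, and its Fourier transform at $\omega\in\R$ is at most $4e^{-\sigma^2\omega^2/2}$
in modulus.

Let $T=4\log(1/\varepsilon)$. The periodisation $\sum_{j\in\Z}H(u+jT)$ differs from $H(u)$ by at most
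$C\varepsilon$ if $|u|\le T/2$, and by at most $C\le C\varepsilon e^{|u|/2}$ otherwise. Its $j$-th Fourier
coefficient has modulus at most $4T^{-1}\exp(-2\pi^2\sigma^2j^2/T^2)$. Truncating the Fourier series, we get
a real $T$-periodic trigonometric polynomial $Q$ of degree $q\le C\log^{3/2}(1/\varepsilon)$ with
\begin{equation}\label{eq:Q}
|Q(u)-H(u)|\le C\varepsilon e^{|u|/2},\qquad u\in\R .
\end{equation}
The real $n\times n$ matrix with entries
$$
B_{\xi\eta}=\sum_{l=1}^m\sqrt{r_{l\xi}r_{l\eta}}\;Q(u_{l\xi}-u_{l\eta})
$$
has rank at most $m(2q+1)$. We have
$\sqrt{r_{l\xi}r_{l\eta}}\,e^{|u_{l\xi}-u_{l\eta}|/2}=\max\{r_{l\xi},r_{l\eta}\}$, so by \eqref{eq:Q} replacing $Q$
by $H$ changes each entry by $O(\varepsilon)$. Hence $B_{\xi\xi}=c_1+O(\varepsilon)$. Integrating \eqref{eq:h}
against $w$, we also get $B_{\xi\eta}=c_2+O(\varepsilon)$ for $\xi\ne\eta$.

Thus the matrix with entries $(B_{\xi\eta}-c_2)/(c_1-c_2)$ differs from the identity by at most
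$C\varepsilon$ in each entry, where we may take $C\ge1$. Since $n^{-1/2}\le\varepsilon\le c$,
Lemma \ref{lem:A} gives
$$
m(2q+1)+1\ge\frac{c\log n}{\varepsilon^2\log(1/\varepsilon)},
$$
and (iii) follows.
\end{proof}

\section{Proof of Corollary \ref{cor2}}

We write $[\,\cdot\,]$ for the mean over the $md$ coordinates and apply functions to vectors entrywise.
Let $\varepsilon$ be a small absolute constant. With probability at least $1-2e^{-cm}$, estimate
\eqref{eq:law} holds and, by Gaussian concentration and a union bound, $m\le\|v_\xi\|_2^2\le3m$ for all $\xi$.
The latter gives $1\le[|Au|^2]\le3$ for all unit vectors $u$.

Let $\mu_0\le\dots\le\mu_{d-1}$ be the eigenvalues of $X-xx^*$, with orthonormal eigenvectors $u_j$.
Only $\mu_0$ can be negative. Put $b_j=|Au_j|^2$ and $b=\sum_j\mu_jb_j$. We have to show that
$[|b|]\ge\frac1{200}\sum_j|\mu_j|$. This is clear if $\mu_0\ge0$, so let $\mu_0<0$.

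Let $\zeta,\zeta'$ be independent complex Gaussian variables, $j\ge1$ and $s,s'\in[0,19]$.
Applying \eqref{eq:law} with $\varphi=\cos$, we obtain
\begin{align*}
\bigl[e^{-(sb_0+s'b_j)/2}\bigr]&=\E_{\zeta,\zeta'}\bigl[\cos\Re A(\sqrt s\,\zeta u_0+\sqrt{s'}\,\zeta'u_j)\bigr]\\
&=\E\,e^{-(s|\zeta|^2+s'|\zeta'|^2)/2}+O(\varepsilon)=\frac1{(1+s)(1+s')}+O(\varepsilon).
\end{align*}
Put $\omega=e^{-19b_0/2}$. The inequalities $2(1-e^{-u/2})\le u\le2(e^{u/2}-1)$ then give
$$
[\omega b_j]\ge\frac1{20}-C\varepsilon\quad(j\ge1),\qquad[\omega b_0]\le\frac1{190}+C\varepsilon .
$$
Together with $1\le[b_j]\le3$, this shows for small $\varepsilon$ that
$$
\bigl[(\omega-\tfrac1{80})b_j\bigr]\ge\tfrac1{200}\quad(j\ge1),\qquad
\bigl[(\omega-\tfrac1{80})b_0\bigr]\le-\tfrac1{200}.
$$
As $|\omega-\frac1{80}|\le1$, we conclude that $[|b|]\ge[(\omega-\frac1{80})b]\ge\frac1{200}\sum_j|\mu_j|$. \qed

\begin{rem}
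On the same event $[|b|]\le3\|X-xx^*\|_{S_1}$. No choice of blocks gives such a two-sided estimate, with
constants of bounded ratio $K$, for $m=o(\log d)$. Indeed, test it on the normalised characters. After
rescaling, the $d$ vectors $|v_\xi|^2\in\R^m$ have $\ell_1$-norms at most $K$ and mutual $\ell_1$-distances
at least $2$, so that $d\le(1+K)^m$.
\end{rem}

\end{document}
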